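# NON-NEGATIVE SOURCE SEPARATION: WHEN CAN THE ORDERING INDETERMINACY BE REMOVED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a non-negative mixture of two sources, a single inequality fixes the order of the sources over the whole range of admissible solutions. We ask what remains of this for $p$ sources, assuming exact data of rank $p$. The obstruction is a group of permutations that can be carried out continuously without changing the data. We give an explicit ordering rule, valid whenever some $p\times p$ submatrix of the data, with rows normalized to unit sum, has a determinant larger than $1/9$ in absolute value. The constant $1/9$ is optimal for every $p\ge3$. We also show that the groups which occur as obstructions are exactly the subgroups of the alternating group.

## 1. INTRODUCTION

Let $X$ be an $(m\times n)$ data matrix of rank $p\ge 2$. An admissible solution of the non-negative separation problem is a pair $(A,S)$, of sizes $(m\times p)$ and $(p\times n)$, such that

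$$X=AS,\qquad A\ge0,\qquad S\ge0. \tag{1}$$

The rows of $S$ are the sources. For $p=2$, Moussaoui, Brie and Idier [1] describe all solutions by two parameters $\alpha,\beta$, and they dispose of the ordering indeterminacy by requiring $\alpha+\beta<1$. This step gives a meaning to the range of the first source, as opposed to that of the second. Does it have a counterpart for more sources? The question concerns any method that reports one band per source [2] or samples the admissible solutions [3].

The closest earlier work is that of Mond, Smith and van Straten [4]. They identify solutions with simplices lying between two polytopes, and they determine the topology of this set for three sources. There a triangle may be free to turn all the way round, so the possibility of an exchange of sources is implicit in their work. Shitov [5] proves that sets of non-negative factorizations, taken up to permutation, can be arbitrarily complicated when the number of terms is allowed to exceed the rank. Uniqueness conditions [6, 7] settle our question when there is only one solution up to scale and order. In Bayesian estimation, label switching is handled by relabelling or by diagnostics on the samples [8, 9]. To our knowledge, neither a sharp condition on the data that excludes exchanges nor a classification of the possible exchanges has been given.

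Section 2 defines ordering rules and exchange groups. Section 3 proves that a determinant above $1/9$ yields an explicit rule (Proposition 5), derives conditions on singular values (Proposition 6), and shows that $1/9$ cannot be lowered (Proposition 7). Section 4 determines all exchange groups (Proposition 10).

## 2. PROBLEM STATEMENT

Let $\mathcal S(X)$ be the set of pairs satisfying (1), which we assume to be non-empty. Both factors have rank $p$. Hence every solution can be written $(AT^{-1},TS)$ in terms of a given one, with $T$ non-singular and depending continuously on the solution. When $T$ is a permutation matrix $\Pi$, we call $(A\Pi^T,\Pi S)$ a *reordering* of $(A,S)$.

### 2.1. Definitions

**Definition 1** *An ordering rule for $X$ is a relatively open subset of $\mathcal S(X)$ that contains exactly one of the $p!$ reorderings of each solution.*

Openness means that a correctly ordered solution stays so under small admissible changes. Sorting the sources by a scalar feature need not give a rule, because ties may occur.

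**Definition 2** *The exchange group of $(A,S)$ is the set of permutation matrices $\Pi$ such that a path in $\mathcal S(X)$ joins $(A,S)$ to $(A\Pi^T,\Pi S)$.*

If this group sends $i$ to $j$, then sources $i$ and $j$ have exactly the same range over the connected component of $(A,S)$.

### 2.2. Exchanges and Ordering Rules

**Proposition 1** *Every exchange group is a subgroup of the alternating group $\mathrm{Alt}_p$. An ordering rule exists if and only if all exchange groups of $X$ are trivial.*

**Proof 1** The set $\mathcal S(X)$ is semialgebraic, so it has finitely many components, each open and path-connected. The exchange group is the stabilizer of a component. Along a path, $\det T$ starts at $1$ and never vanishes, so it cannot reach $-1$.

The $p!$ reorderings of a rule form a partition of $\mathcal S(X)$ into open sets. Each component lies in one of them, and therefore has a trivial stabilizer. Conversely, if all stabilizers are trivial, choosing one component in each orbit gives a rule. ∎

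Since $\mathrm{Alt}_2$ is trivial, a rule always exists for two sources. The inequality $\alpha+\beta<1$ of [1] is the rule $\det T>0$.

### 2.3. Reduction to Stochastic Matrices

A matrix is *stochastic* if it is non-negative with unit row sums. A *reduction* of $X$ is a non-singular stochastic $(p\times p)$ matrix

$$Y=LXR,\qquad L\ge0,\quad R\ge0. \tag{2}$$

For example, one may keep $p$ sensors and $p$ samples and then normalize the rows. One may also sum the samples over $p$ bands.

Let $\mathbf 1$ be the vector of ones. Given a solution $(A,S)$, put

$$\Delta=\mathrm{Diag}(SR\mathbf 1),\qquad \bar A=LA\Delta,\qquad \bar S=\Delta^{-1}SR. \tag{3}$$

The diagonal of $\Delta$ is positive because $SR$ is non-negative and non-singular. We have $Y=\bar A\bar S$, and both factors are stochastic, since $\bar S\mathbf 1=\mathbf 1$ and $\bar A\mathbf 1=Y\mathbf 1=\mathbf 1$. The map $(A,S)\mapsto(\bar A,\bar S)$ is continuous and commutes with reorderings.

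## 3. CASE OF A LARGE DETERMINANT

### 3.1. Preliminaries

We first show that a single stochastic matrix with a large determinant has a canonical order.

**Proposition 2** *The cofactors $c_{ij}$ of a square stochastic matrix satisfy $c_{ij}c_{ik}\le1/16$ whenever $j\ne k$.*

**Proof 2** Fix $i$, write $c=(c_{i1},\dots,c_{ip})^T$, and assume $c_jc_k>0$. The $p-1$ rows other than row $i$ belong to the polytope

$$K=\{x\ge0:\ x^T\mathbf 1=1,\ x^Tc=0\}.$$

If these rows are replaced by arbitrary points of $K$, the vector of cofactors of row $i$ becomes $\theta c$, where the scalar $\theta$ is linear in each row. Initially $\theta=1$. We can therefore choose vertices of $K$ as rows so that $\theta\ge1$. These rows are linearly independent, and their common kernel is spanned by $c$.

A vertex of $K$ is either a unit vector $e_a$ with $c_a=0$, or a vector $xe_a+(1-x)e_b$ with $c_ac_b<0$ and $0<x<1$. Regard each row of the second kind as an edge $ab$ on the support of $c$. The resulting graph is connected, since otherwise the restriction of $c$ to a component would be a second kernel vector. The edges are independent vectors orthogonal to $c$, so there are fewer edges than vertices. The graph is thus a tree.

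The expansion of the minor that omits column $j$ has only one non-zero term, in which each edge is assigned to its endpoint farther from $j$. So $|\theta c_j|$ is the product of the corresponding weights, and likewise for $k$. In the product $\theta^2c_jc_k$, each edge on the path from $j$ to $k$ contributes $x(1-x)\le1/4$, and every other edge contributes at most $1$. This path has at least two edges, because $c_j$ and $c_k$ have the same sign. Hence $c_jc_k\le\theta^2c_jc_k\le1/16$. ∎

**Proposition 3** *Let $B$ be stochastic with $|\det B|>1/4$. Exactly one reordering of its columns makes all principal minors larger than $1/4$, and these minors are then at least $|\det B|$. The same holds for reorderings of the rows.*

**Proof 3** Put $\tilde c_{ij}=\mathrm{sign}(\det B)\,c_{ij}=|\det B|\,(B^{-1})_{ji}$. For each $i$,

$$|\det B|=\sum_j b_{ij}\tilde c_{ij},$$

so some $\tilde c_{ij}$ is at least $|\det B|$. By Proposition 2, it is the only one in row $i$ that exceeds $1/4$. Call its column $\pi(i)$. The map $\pi$ is locally constant as a function of $B$.

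Move row $i$ along a segment to $e_{\pi(i)}^T$. The determinant keeps its sign and does not decrease in absolute value, so $\pi$ does not change. Doing this for all rows in turn leads to a non-singular matrix whose rows are unit vectors. Thus $\pi$ is a permutation.

Reordering the columns of $B$ reorders the $\tilde c_{ij}$ in the same way, so we can arrange that $\pi$ is the identity. The path above then ends at $I$, which gives $\det B>0$. Moving only the rows outside a set $J$ shows that the principal minor on $J$ is at least $\det B$.

Conversely, if all principal minors exceed $1/4$, then every $\tilde c_{ii}$ exceeds $1/4$ and $\pi$ is the identity. This proves uniqueness. The statement about rows follows because $\Pi B$ and $B\Pi=\Pi^T(\Pi B)\Pi$ have the same principal minors. ∎

Along a path of solutions, the factor with the larger determinant may change from $\bar A$ to $\bar S$ and back. We must therefore show that the orders supplied by the two factors agree. This is where the value $1/3$ enters.

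**Definition 3** *A stochastic matrix is ordered if all its principal minors exceed $1/3$.*

**Proposition 4** *If $A$ and $S$ are ordered $(p\times p)$ matrices, then $\mathrm{tr}(AS\Pi)<\mathrm{tr}(AS)$ for every even permutation matrix $\Pi\ne I$.*

**Proof 4** We start with bounds on the diagonal entries $b_i$ of an ordered matrix. Each bound holds for any choice of distinct indices.

*Two indices.* We have $b_1>1/3$ and $b_1b_2>1/3$, hence

$$b_1+b_2>1. \tag{4}$$

*Three indices.* In a principal minor of order three, discard the negative terms and bound the two terms given by 3-cycles using the row sums. This yields

$$b_1b_2b_3+(1-b_1)(1-b_2)(1-b_3)>1/3. \tag{5}$$

Let $g=(b_1b_2b_3)^{1/3}$, so that $g>1/3$. By the arithmetic-geometric mean inequality, the second product in (5) is at most $(1-g)^3$. Thus $g^3+(1-g)^3>1/3$, that is, $(3g-1)(3g-2)>0$. Setting $t_i=(1-b_i)/b_i$, we obtain

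$$g>2/3,\qquad t_1t_2t_3<1/8. \tag{6}$$

*Four indices.* Keep the diagonal of a principal submatrix of order four fixed. Maximize its determinant over non-negative off-diagonal entries whose sum in row $i$ is at most $1-b_i$. By linearity in each row, there is a maximizer in which each row has at most one non-zero off-diagonal entry, equal to $1-b_i$. These entries form a directed graph with disjoint cycles $\gamma$, and the determinant equals

$$b_1b_2b_3b_4\prod_\gamma\Big(1+(-1)^{|\gamma|-1}\prod_{i\in\gamma}t_i\Big).$$

By (4), $t_it_j<1$ for $i\neq j$, so each even cycle gives a factor in $(0,1]$. There is at most one 3-cycle, and by (6) its factor is below $9/8$. Therefore

$$b_1b_2b_3b_4>8/27>1/4. \tag{7}$$

Now let $Y=AS$, and write $a_i=a_{ii}$ and $s_i=s_{ii}$. Let $\pi$ be an even permutation whose set $J$ of moved indices is non-empty. We have to show that

$$D=\sum_{i\in J}\big(y_{ii}-y_{i\pi(i)}\big)>0.$$

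*Suppose $|J|\ge4$.* Multiply (7) over all four-element subsets of $J$. The geometric means over $J$ of the $a_i$ and of the $s_i$ then both exceed $1/\sqrt2$. So the arithmetic mean of the $a_is_i$ exceeds $1/2$. Since $y_{ii}\ge a_is_i$ and $y_{i\pi(i)}\le1-y_{ii}$, we get $D>0$.

*Suppose $|J|=3$.* We may take $J=\{1,2,3\}$ and $\pi(i)=i+1$ modulo $3$. By (4), $s_{i+1}$ is the largest entry in its column of $S$. Hence

$$y_{ii}-y_{i,i+1}=\sum_l a_{il}(s_{li}-s_{l,i+1})\ \ge\ a_i(2s_i-1)-(1-a_i)s_{i+1}. \tag{8}$$

Write $a_i=(2+\xi)/3+u_i$ and $s_i=(2+\zeta)/3+v_i$, where $u,v\in\mathbb R^3$ have zero sum. By (6), $0<\xi,\zeta\le1$. For the $a_i$, the left side of (5) equals $(1+\xi+\xi^2)/3-\|u\|^2/2$. The same computation applies to the $s_i$, so

$$\|u\|^2<\tfrac23\,\xi(1+\xi),\qquad \|v\|^2<\tfrac23\,\zeta(1+\zeta). \tag{9}$$

Let $C$ be the cyclic shift, $(Cv)_i=v_{i+1}$. Summing (8) gives

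$$D\ge\xi+\zeta+\xi\zeta+u^T(2I+C)v.$$

On vectors of zero sum, $2I+C$ has norm $|2+e^{2\pi \mathrm i/3}|=\sqrt3$. Using (9), the arithmetic-geometric mean inequality, and $2\xi\zeta\le\xi+\zeta$, we find

$$|u^T(2I+C)v|\le\frac{2}{\sqrt3}\sqrt{\xi(1+\zeta)\,\zeta(1+\xi)}\le\frac{\xi+\zeta+2\xi\zeta}{\sqrt3}\le\frac{4}{3\sqrt3}\,(\xi+\zeta+\xi\zeta).$$

Since $4<3\sqrt3$, it follows that $D>0$. ∎

### 3.2. The Ordering Rule

Given a reduction $Y$, we permute its columns, together with those of $R$, so that

$$\det Y>0\quad\text{and}\quad \mathrm{tr}\,Y\ge\mathrm{tr}(Y\Pi)\ \text{ for all even }\Pi. \tag{10}$$

It suffices to choose, among the column orders with positive determinant, one with the largest trace. This step involves only the data.

**Proposition 5** *Suppose that $X$ has a reduction $Y$ with $|\det Y|>1/9$, arranged as in (10). Then*

$$\mathcal O=\{(A,S)\in\mathcal S(X):\ \bar A\text{ is ordered or }\bar S\text{ is ordered}\} \tag{11}$$

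*is an ordering rule. In particular, all exchange groups of $X$ are trivial.*

**Proof 5** The set $\mathcal O$ is open. Since $\det\bar A\,\det\bar S>1/9$, one of the two determinants exceeds $1/3$ in absolute value. By Proposition 3, every solution therefore has a reordering in $\mathcal O$.

Suppose that two reorderings of one solution belong to $\mathcal O$, with reduced factors $(\bar A,\bar S)$ and $(\bar A\Pi^T,\Pi\bar S)$. If the same factor is ordered in both, Proposition 3 gives $\Pi=I$.

Otherwise, after exchanging the two reorderings if necessary, $\bar A$ and $\Pi\bar S$ are ordered. Then $\bar S\Pi$ is also ordered, so $Y\Pi=\bar A(\bar S\Pi)$ is a product of two ordered matrices. Its determinant is positive, hence $\Pi$ is even. If $\Pi\ne I$, Proposition 4 gives

$$\mathrm{tr}\,Y=\mathrm{tr}(Y\Pi\,\Pi^T)<\mathrm{tr}(Y\Pi),$$

which contradicts (10). ∎

### 3.3. Further Conditions on the Data

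Let $\sigma_1\ge\dots\ge\sigma_p$ be the non-zero singular values of $X$. The first condition below is an elementary dominance test, in the spirit of the one used to label hidden states in phylogenetics [10]. It leads to the last condition, which remains undiminished as $p$ grows.

**Proposition 6** *An ordering rule for $X$ exists under any one of the following conditions:*

*(C1) some reduction has all its diagonal entries larger than $1/2$;*

*(C2) $m=n=p$ and $\sigma_1\cdots\sigma_p>\sigma_1^p/9$;*

*(C3) $\sigma_1\cdots\sigma_p>\sigma_1^p/3$;*

*(C4) $\sigma_1<\sqrt2\,\sigma_p$.*

**Proof 6** The entry $y_{ii}$ is a convex combination of the entries in column $i$ of $\bar S$. Under (C1), each column of $\bar S$ thus has an entry above $1/2$, while each row has at most one. Requiring these entries to lie on the diagonal is an ordering rule.

For the other conditions, let $M=LXR$ be non-singular, with $L,R\ge0$, and let $\rho$ exceed its spectral radius. The vector $v=\sum_{k\ge0}(M/\rho)^k\mathbf 1$ satisfies $0<Mv\le\rho v$ entrywise. So $Y=\mathrm{Diag}(Mv)^{-1}M\,\mathrm{Diag}(v)$ is a reduction, and

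$$|\det Y|\ge|\det M|/\rho^p,\qquad y_{ii}\ge m_{ii}/\rho. \tag{12}$$

Under (C2), take $M=X$ and $\rho$ slightly above $\sigma_1$, and apply Proposition 5.

Under (C3) or (C4), take any solution and put $M=A^TXS^T=(A^TA)(SS^T)$. Its eigenvalues are the non-zero eigenvalues of $XX^T$, namely the $\sigma_i^2$. Take $\rho$ slightly above $\sigma_1^2$. Then (C3) and (12) give $|\det Y|>1/9$.

Finally, let $\boldsymbol a_i$ be the $i$-th column of $A$ and $\boldsymbol s_i$ the $i$-th row of $S$. The pseudo-inverse $X^+$ satisfies $SX^+A=I$, so $\|\boldsymbol a_i\|\,\|\boldsymbol s_i\|\ge\sigma_p$. By non-negativity, $m_{ii}\ge\|\boldsymbol a_i\|^2\|\boldsymbol s_i\|^2\ge\sigma_p^2$. Thus (C4) and (12) imply (C1). ∎

In particular, by (C2), a $(3\times3)$ data matrix has an ordering rule whenever its condition number is below $3$.

### 3.4. Numerical Example and Optimality

With the cyclic shift $C$ of order three, consider

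$$X_0=\frac{(2I+C)^2}{9}=\frac19\begin{bmatrix}4&4&1\\1&4&4\\4&1&4\end{bmatrix}. \tag{13}$$

This matrix is stochastic, its determinant is $1/9$, and its singular values are $1,1/3,1/3$. For $0\le t\le1$, put $r=1-t$ and $A_t=rI+tC$. Since

$$A_t^{-1}=\frac{r^2I-rtC+t^2C^2}{r^3+t^3},$$

we obtain

$$S_t=A_t^{-1}X_0=\frac{(4r^2-rt+4t^2)\,I+(2r-t)^2\,C+(r-2t)^2\,C^2}{9(r^3+t^3)}\ \ge\ 0. \tag{14}$$

So $(A_t,S_t)$ is a path of admissible solutions from $(I,X_0)$ to its reordering $(C,C^TX_0)$. Along it, the first source turns into the third:

| $t$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
| $9\times$ first source | $(4,4,1)$ | $(6,3,0)$ | $(7,1,1)$ | $(6,0,3)$ | $(4,1,4)$ |

The exchange disappears under an arbitrarily small change of the data. Indeed, for $0<\varepsilon\le1$, the stochastic matrix $(1-\varepsilon)X_0+\varepsilon I$ has determinant $(1+\varepsilon+7\varepsilon^2)/9$, so Proposition 5 applies to it.

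**Proposition 7** *For every $p\ge3$, Proposition 5 and conditions (C1) and (C2) become false if their strict inequalities are replaced by non-strict ones.*

**Proof 7** The block diagonal matrix $X_0\oplus I_{p-3}$ is its own reduction, with determinant $1/9$ and $\sigma_1=1$. By (14), it has a non-trivial exchange group.

For (C1), use $X_1\oplus I_{p-3}$ with $X_1=(2I+C+C^2)/4$. Its diagonal entries are at least $1/2$. The same path $A_t$ gives an exchange, because

$$4(r^3+t^3)\,A_t^{-1}X_1=(2r^2-rt+t^2)\,I+(r-t)^2\,C+(r^2-rt+2t^2)\,C^2\ge0.\qquad∎$$

**Remark 1** The optimal threshold becomes $1/4$ if the data may also vary. When $|\det Y|>1/4$, we have $|\det\bar S|>1/4$, and Proposition 3 orders $\bar S$ by a rule that does not refer to $Y$. On the other hand, the path $(I,A_t)$ followed by the path $(A_t^T,C)$ leads from $(I,I)$ to its reordering $(C^T,C)$, and the determinant of the product stays at least $1/4$.

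## 4. CASE OF ARBITRARY DATA

We now show that parity is the only restriction on exchange groups. For $p=3$, the matrices $I$ and $X_0$ already realize both subgroups of $\mathrm{Alt}_3$. In this section $p\ge4$ and $d=p-1$.

### 4.1. Preliminaries

For convex bodies $P\subset Q$ in $\mathbb R^d$, let $F(P,Q)$ be the compact set of tuples $(x_1,\dots,x_p)\in Q^p$ whose convex hull contains $P$. We use the standard correspondence between such simplices and factorizations [4, 11].

Suppose that $P=\mathrm{conv}\{z_k\}$ and $Q=\{z:h_l^Tz\le1\text{ for all }l\}$ are polytopes with $0$ in their interiors. Put

$$X=HZ,\qquad x_{lk}=1-h_l^Tz_k, \tag{15}$$

where $H$ has rows $(1,-h_l^T)$ and $Z$ has columns $(1,z_k)$. Then $X$ has rank $p$, and its factorizations of size $p$ are the pairs $(HW,W^{-1}Z)$. The condition $HW\ge0$ says that the columns of $W$ are positive multiples of vectors $(1,x_j)$ with $x_j\in Q$. The condition $W^{-1}Z\ge0$ then says that their convex hull contains $P$. Hence

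$$\mathcal S(X)\cong F(P,Q)\times(0,\infty)^p, \tag{16}$$

compatibly with reorderings.

A *frame* is a $p$-tuple of unit vectors of $\mathbb R^d$ with pairwise inner products $-1/d$. The vectors of a frame sum to zero, and the frames form a manifold diffeomorphic to $O(d)$. Let $P_0$ be the ball of radius $1/d$ centred at $0$. The next statement is the concentric equality case of the classical inequality between the circumradius and the inradius of a simplex [12].

**Proposition 8** *The convex hull of $p$ points of the unit ball contains $P_0$ if and only if these points form a frame.*

**Proof 8** Suppose that the hull contains $P_0$, and write its barycentric coordinates as $\lambda_i(z)=w_i+n_i^Tz$. Their non-negativity on $P_0$ gives $\|n_i\|\le dw_i$. Thus

$$1-w_i=n_i^Tx_i\le\|n_i\|\le dw_i,$$

so $w_i\ge1/p$. Since $\sum_iw_i=1$, equality holds throughout. This gives $\|x_i\|=1$ and $\lambda_i(z)=(1+d\,x_i^Tz)/p$. The relations $\lambda_i(x_j)=0$ for $j\ne i$ now say that the points form a frame. Conversely, for a frame these $\lambda_i$ are the barycentric coordinates, and they are non-negative on $P_0$. ∎

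### 4.2. Prescribing the Motions of a Frame

Fix a frame $(u_1,\dots,u_p)$. For $g\in\mathrm{Alt}_p$, let $R_g\in SO(d)$ be the rotation with $R_gu_i=u_{g(i)}$. Choose a smooth path $R_g(t)$, $0\le t\le1$, from $I$ to $R_g$.

Let $\Gamma$ be the graph with one vertex $o_G$ for each subgroup $G$ of $\mathrm{Alt}_p$, and one loop at $o_G$ for each $g\in G$. Denote the interior points of this loop by $(G,g,t)$, $0<t<1$. Given a collection $\omega$ of skew-symmetric matrices $\Omega_G$ and $\Omega_{G,g,l}$, taken in a small open ball about zero, put

$$\Phi(o_G)=e^{\Omega_G},\qquad \Phi(G,g,t)=e^{\Omega_G}R_g(t)\exp\Big(t(1-t)\sum_{l=0}^{p-1}t^l\,\Omega_{G,g,l}\Big). \tag{17}$$

The unordered frame $\Sigma(\tau)=\{\Phi(\tau)u_1,\dots,\Phi(\tau)u_p\}$ depends continuously on $\tau\in\Gamma$, because $R_g$ permutes the $u_i$. The union $V$ of all the sets $\Sigma(\tau)$ is thus a compact subset of the unit sphere.

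**Proposition 9** *For almost every $\omega$, the map $\Sigma$ is injective, and every frame whose vectors lie in $V$ is an ordering of some $\Sigma(\tau)$.*

**Proof 9** For $r\le p$ distinct points $\tau_1,\dots,\tau_r$ of $\Gamma$, the map

$$\omega\mapsto(\Phi(\tau_1),\dots,\Phi(\tau_r))\in SO(d)^r$$

is a submersion. Indeed, the $\Omega_G$ move the values at the vertices freely. By polynomial interpolation, the $\Omega_{G,g,l}$ move the other values freely while leaving those at the vertices fixed.

Let $\mathcal Z$ be a submanifold of $SO(d)^r$ of codimension larger than $r$. Let each $\tau_a$ range over a fixed vertex or open loop, the $\tau_a$ remaining distinct. The tuples $(\omega,\tau_1,\dots,\tau_r)$ that are mapped into $\mathcal Z$ form a manifold of smaller dimension than the ball of parameters $\omega$. Its projection to that ball has measure zero. So for almost every $\omega$, no tuple of distinct points is mapped into $\mathcal Z$. We apply this observation to finitely many submanifolds.

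The equality $\Sigma(\tau_1)=\Sigma(\tau_2)$ forces $\Phi(\tau_1)^{-1}\Phi(\tau_2)$ to lie in a finite group. This condition has codimension $d(d-1)/2\ge3$, which proves injectivity.

Now consider a frame with vectors in $V$. Write them as $x_i=\Phi(\tau_{a(i)})u_{j(i)}$, where $\tau_1,\dots,\tau_r$ are distinct and $\tau_a$ is used $k_a\ge1$ times. If some $k_a\ge p-1$, the frame is an ordering of $\Sigma(\tau_a)$, since both sum to zero.

It remains to exclude the case where all $k_a\le p-2$. Let $M_k$ be the manifold of $k$-tuples of unit vectors with pairwise inner products $-1/d$. For $k\le d-1$, it is a single $SO(d)$-orbit of dimension $kd-k(k+1)/2$. For fixed index maps $a(\cdot)$ and $j(\cdot)$, the $r$ rotations therefore determine $(x_i)$ through a submersion onto $\prod_aM_{k_a}$. In this product, the frames form a submanifold of codimension

$$\sum_a\Big(k_ad-\frac{k_a(k_a+1)}2\Big)-\frac{d(d-1)}2=\sum_{a<b}k_ak_b-1. \tag{18}$$

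This number exceeds $r$ in every case:

- If $r=2$, both $k_a$ are at least $2$, so (18) is at least $3$.
- If $r=3$, some $k_a$ is at least $2$, so (18) is at least $4$.
- If $r\ge4$, then (18) is at least $r(r-1)/2-1>r$.

The observation above completes the proof. ∎

### 4.3. Range of Exchange Groups

**Proposition 10** *For every $p\ge4$, there is a matrix $X$ of rank $p$, with positive entries, such that every subgroup of $\mathrm{Alt}_p$ is the exchange group of some admissible solution of $X$. This remains true for all rank-$p$ matrices of the same size that are sufficiently close to $X$.*

**Proof 10** Choose $\omega$ as in Proposition 9, and let $Q_0=\mathrm{conv}\,V$. This body contains $P_0$, lies in the unit ball, and meets the unit sphere exactly in $V$. By Propositions 8 and 9, the set $F_0=F(P_0,Q_0)$ consists of the orderings of the $\Sigma(\tau)$. It is thus a $p!$-sheeted covering of $\Gamma$.

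Write $f_{G,h}=(e^{\Omega_G}u_{h(i)})_{i=1}^p$ for the points of $F_0$ above $o_G$, where $h$ is any permutation. By (17), the lift of the loop $g$ that starts at $f_{G,h}$ ends at $f_{G,gh}$. Consequently, $f_{G,h}$ is joined to $f_{G,\mathrm{id}}$ in $F_0$ if and only if $h\in G$.

We now pass to polytopes. The set $F_0$ has finitely many components, each compact and path-connected. Choose pairwise disjoint open neighbourhoods of them. As $\varepsilon\downarrow0$, the compact sets

$$F_\varepsilon=F\big((1-\varepsilon)P_0,\ (1+\varepsilon)Q_0\big)$$

decrease to $F_0$. Fix $0<\varepsilon<1$ so that $F_\varepsilon$ lies in the union of these neighbourhoods. Choose polytopes $P$ and $Q$ with

$$(1-\varepsilon)P_0\subset P\subset P_0,\qquad Q_0\subset Q\subset(1+\varepsilon)Q_0, \tag{19}$$

each body lying in the interior of the next. Then $F_0\subset F(P,Q)\subset F_\varepsilon$. So two points of $F_0$ are joined in $F(P,Q)$ if and only if they are joined in $F_0$.

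The matrix (15) is positive, since $P$ lies in the interior of $Q$. By (16), the solution corresponding to $f_{G,\mathrm{id}}$ has exchange group exactly $G$.

Finally, a nearby matrix $X'$ of rank $p$ factors as $H'Z'$, where $H'=X'Z^+$ and $Z'=(H')^+X'$ are close to $H$ and $Z$. Positive rescalings of the rows and columns of $X'$ do not alter its exchange groups, and they bring it to the form (15). The new polytopes are close to $P$ and $Q$, so they still satisfy (19). ∎

## 5. CONCLUSION

For exact data whose rank equals the number of sources, the ordering indeterminacy can be removed precisely when no continuous exchange of sources is possible. With two sources this always holds. With three or more, a reduction of determinant above $1/9$ guarantees it and provides the explicit rule (11), and no smaller constant does. Without such a condition, any group of even permutations can occur. For $p\ge4$, a single data matrix can exhibit all of them, and it continues to do so under small perturbations that preserve its rank.

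The determinant condition is sufficient but not necessary, and it becomes more demanding as $p$ grows. A bound on the condition number does not have this second drawback. By (C4) and example (13), the largest constant $\kappa$ such that $\sigma_1/\sigma_p<\kappa$ guarantees an ordering rule, for all $m$, $n$ and $p$, lies between $\sqrt2$ and $3$. We have not determined its value.

## 6. REFERENCES

[1] S. Moussaoui, D. Brie, and J. Idier, "Non-negative source separation: range of admissible solutions and conditions for the uniqueness of the solution," in *ICASSP*, 2005.

[2] R. Tauler, "Calculation of maximum and minimum band boundaries of feasible solutions for species profiles obtained by multivariate curve resolution," *Journal of Chemometrics*, vol. 15, 2001.

[3] R. Laursen and A. Hobolth, "A sampling algorithm to compute the set of feasible solutions for nonnegative matrix factorization with an arbitrary rank," *SIAM Journal on Matrix Analysis and Applications*, vol. 43, 2022.

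[4] D. Mond, J. Smith, and D. van Straten, "Stochastic factorizations, sandwiched simplices and the topology of the space of explanations," *Proceedings of the Royal Society A*, vol. 459, pp. 2821–2845, 2003.

[5] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068.

[6] N. Gillis, "Sparse and unique nonnegative matrix factorization through data preprocessing," *Journal of Machine Learning Research*, vol. 13, pp. 3349–3386, 2012.

[7] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, 2021.

[8] M. Stephens, "Dealing with label switching in mixture models," *Journal of the Royal Statistical Society B*, vol. 62, pp. 795–809, 2000.

[9] A. Zito and J. W. Miller, "Compressive Bayesian non-negative matrix factorization for mutational signatures analysis," arXiv:2404.10974.

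[10] J. T. Chang, "Full reconstruction of Markov models on evolutionary trees: identifiability and consistency," *Mathematical Biosciences*, vol. 137, pp. 51–73, 1996.

[11] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM Journal on Optimization*, vol. 20, pp. 1364–1377, 2009.

[12] M. S. Klamkin and G. A. Tsintsifas, "The circumradius-inradius inequality for a simplex," *Mathematics Magazine*, vol. 52, pp. 20–22, 1979.
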